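\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon_{\pi}}
\newcommand{\emu}{\varepsilon_{\mu}}
\newcommand{\eo}{\varepsilon_{\rm obs}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Doubly Robust and Minimax Optimal\\ Positivity-free Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental propensity score policies multiply each individual's odds of treatment by a chosen factor, and can be studied with observational data even when positivity fails. The existing root-$n$ regret guarantee for these policies is asymptotic. It relies on a convex parametrization and on a propensity score estimate converging faster than $n^{-1/4}$, and it concerns a rule that cannot be run without the true propensity score. This article constructs a policy from the data alone and bounds its regret and constraint violation in finite samples, for nonconvex policy classes. The bound is doubly robust: the root-$n$ rate only requires the product of the two nuisance errors to be $O(n^{-1/2})$, and neither error need be known. The bound is minimax optimal in the sample size, the complexity of the class, the largest odds multiplier and both errors. No method that selects a policy within the class can attain it. We also determine the minimax rate when the outcome regression cannot be trusted to extrapolate.
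\end{abstract}

\section{Introduction}

Policy learning seeks a rule that assigns treatments from individual characteristics so as to maximize the mean outcome. For a fixed policy class of dimension $v$, the optimal regret is of order $\sqrt{v/n}$ \citep{kt}. \citet{aw} attain this rate with observational data under a condition on the \emph{product} of the errors in the propensity score and the outcome regression. These results require positivity, which often fails in practice.

Several lines of work relax positivity or add constraints. \citet{jin} use pessimism to avoid uniform overlap when the behavior policy is known. \citet{sun} and \citet{zhou} treat estimated budget and fairness constraints. \citet{dpf} obtain regret of order $\sqrt{\log n/n}$ for constrained stochastic policies under interference, assuming positivity and a known propensity score. \citet{kennedy} introduces incremental interventions, which are identified without positivity. \citet{ku} evaluate such interventions efficiently in reinforcement learning, and note that their estimator is only partially doubly robust because its bias contains the squared propensity error. \citet{ssk} show that, for continuous exposures, larger increments reduce the effective sample size.

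The closest work is \citet{zcjy}, who propose learning an individualized incremental policy under constraints. Their Theorem~3 gives regret $O_p(n^{-1/2})$ if the policy is convex in a Euclidean parameter and the value and constraint estimators are root-$n$ consistent. They obtain root-$n$ consistency of the value estimator when \emph{each} nuisance error is $o_p(n^{-1/4})$, and leave open a bound in the manner of \citet{aw}. The policy they analyze also depends on the unknown propensity score, and substituting an estimate changes its value at first order.

This article gives such a bound for a policy that can be run as it stands. Let the odds multipliers lie in $[1/\Delta,\Delta]$ and form a class of dimension $v$. Let $\ep$ and $\emu$ be the $L_2$ errors of the two nuisance estimates. For a fixed number of strictly feasible convex constraints, and $\Delta\ep\le1$, the regret and the constraint violation are at most of order
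\begin{equation}\label{eq:rate}
\sqrt{\Delta v/n}+\Delta\,\ep\,\emu .
\end{equation}
For fixed $\Delta$ the same rate holds with an arbitrarily wrong propensity model. We prove that \eqref{eq:rate} is minimax optimal. Every method that only selects a multiplier, including that of \citet{zcjy}, can be forced to incur regret of order $\Delta^2\ep^2$, even if its choice is run with the true propensity score. For instance, when $\ep=n^{-1/10}$ and $\emu=n^{-2/5}$, the worst-case regret improves from $n^{-1/5}$ to $n^{-1/2}$. We know of no earlier doubly robust regret bound against incremental policies.

Several ingredients are borrowed. Moving an initial estimate along an estimated gradient is the idea of targeted learning \citep{tmle}, and \citet{bibaut} apply it to policies. Matching a vector of expectations by mixing policies that each do well in one direction comes from apprenticeship learning \citep{an,ss}. Clipped doubly robust scores are standard \citep{su}. The lower bounds use the structure-agnostic formulation of \citet{bkw} and \citet{js}, with random sign perturbations as in \citet{robins}. What we add is a pointwise comparison with the unknown incremental policy, and a test that decides how far a policy may move into regions of poor estimated overlap.

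Section~\ref{sec:sf} sets up the problem. Section~\ref{sec:ope} constructs the candidate policies and their value estimators, and Section~\ref{sec:meth} describes the learner with examples. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses limitations. The Supplementary Material contains the proofs.

\section{Statistical Framework}\label{sec:sf}

We observe $n$ independent copies of $O=(X,A,Y)\sim P$, with covariates $X\in\mathcal X$, treatment $A\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. The propensity score is $\pi(x)=\Pr(A=1\mid X=x)$, and a policy is a function $d:\mathcal X\to[0,1]$. For any treatment probability such as $\pi$ or $d$, we write $\pi_1=\pi$ and $\pi_0=1-\pi$. The empirical measure is $P_n$, the $L_2(P)$ norm is $\|\cdot\|$, and $[y]_l^k=\min\{k,\max(l,y)\}$. The letter $C$ denotes universal constants that may change between occurrences. We assume the usual measurability of suprema and approximate maximizers.

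Policies are judged by known criteria $\ell_j(x,a,y)\in[0,1]$, $j=0,\dots,m$, where $\ell_0(x,a,y)=y$. Define
\[
\mu_{ja}(x)=E[\ell_j(X,a,Y(a))\mid X=x],\qquad \tau_j=\mu_{j1}-\mu_{j0},\qquad V_j(d)=E[\mu_{j0}(X)+d(X)\tau_j(X)].
\]
The value is $V=V_0$, and $\bV=(V_0,\dots,V_m)$. The constraint is $c(d)\le b$, where $c(d)=G(\bV(d))$ for a known function $G:\mathbb R^{m+1}\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_\infty$. Several constraints are combined by taking their maximum.

\subsection{Causal Assumptions}

Two causal assumptions are used throughout. No restriction is placed on $\pi$.

\begin{assumption}[Consistency]\label{a:cons}
$Y=Y(A)$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{a:unconf}
Given $X$, the treatment $A$ is independent of each $Y(a)$.
\end{assumption}

\subsection{Incremental Propensity Score Policies}

Let $\mathcal F$ be a class of functions $\delta:\mathcal X\to[1/\Delta,\Delta]$, where $\Delta\ge1$. Given an estimate $\hat\pi$, the incremental policy and its plug-in version are
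\[
d^\delta=\frac{\delta\pi}{\delta\pi+1-\pi},\qquad q^\delta=\frac{\delta\hat\pi}{\delta\hat\pi+1-\hat\pi}.
\]
We compete with the convex hull $\mathcal D$ of $\{d^\delta:\delta\in\mathcal F\}$, so our benchmark
\[
V^*(b)=\sup\{V(d):d\in\mathcal D,\ c(d)\le b\}
\]
is at least as large as that of \citet{zcjy}. For a function class $\mathcal G$, let $J(\mathcal G)=\int_0^1\sup_Q\{\log N(t,\mathcal G,L_2(Q))\}^{1/2}dt$, where $N$ is the covering number and $Q$ ranges over finitely supported probability measures.

\begin{assumption}[Complexity]\label{a:vc}
For some $v\ge1$, either $\mathcal F$ has pseudo-dimension at most $v$, or $J(\{\log\delta:\delta\in\mathcal F\})\le\sqrt v$.
\end{assumption}

The first alternative covers log-linear multipliers truncated to $[1/\Delta,\Delta]$, whose policies are not convex in the coefficients. The second covers every class in which $\log\delta$ is uniformly Lipschitz in a bounded Euclidean parameter.

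\subsection{Nuisance Estimates}

The estimates $\hat\pi$ and $\hat\mu_{ja}$ take values in $[0,1]$. They are fitted by any method on an independent sample, on which we condition. Put $e=\pi-\hat\pi$, $\hat\tau_j=\hat\mu_{j1}-\hat\mu_{j0}$ and $H^2=\sum_a(\sqrt{\pi_a}-\sqrt{\hat\pi_a})^2$. We use two pairs of error measures:
\[
\ep=\|e\|,\quad \emu=\max_{j,a}\|\hat\mu_{ja}-\mu_{ja}\|;\qquad\quad
h=\|H\|,\quad \eo=\max_j\|\hat\mu_{jA}(X)-\mu_{jA}(X)\|.
\]
The first pair uses the norms of \citet{zcjy}. Note that $\emu$ counts errors for treatments that are rarely or never given. The second pair consists of the Hellinger error and the regression error at the treatment actually received, and involves no extrapolation.

\section{Approximation and Evaluation Theory}\label{sec:ope}

\subsection{Corrected Policies}

The plug-in policy can lose value of order $\ep$. A step in the direction of the estimated treatment effect recovers this loss wherever the effect is large. However, a long step toward a treatment with small $\hat\pi_a$ cannot be evaluated with bounded weights. We therefore cap the step, and go further only if that treatment occurs in the sample more often than $\hat\pi$ predicts.

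Let $B=3\Delta$, $\kappa_a=\min(1,B\hat\pi_a)$ and $W_a=\min(B,1/\hat\pi_a)$, so that $\kappa_a=\hat\pi_aW_a$. A \emph{candidate} is indexed by $\delta\in\mathcal F$, a direction $\theta\in\mathbb R^{m+1}$ with $\|\theta\|_1\le1$, and step sizes $\lambda>0$ and $\gamma\in[0,\lambda]$. Put
\[
\psi=\sum_j\theta_j\hat\tau_j,\qquad
\chi_a=I\{(2a-1)\lambda\psi>\kappa_a\},\qquad
g_a=\chi_a\min\{|\psi|,(1-\kappa_a)/\gamma\},
\]
where $g_a$ is defined at $\gamma=0$ by its limit. At each $x$, at most one of $g_0,g_1$ is nonzero. The candidate's policy is
\begin{equation}\label{eq:cand}
u=[\,q^\delta+s+z\,]_0^1,\qquad s=[\lambda\psi]_{-\kappa_0}^{\kappa_1},\qquad z=\gamma(g_1-g_0).
\end{equation}
Thus $s$ is the capped step and $z$ is the further step. The candidate is \emph{admissible} if $\gamma=0$ or
\begin{equation}\label{eq:test}
P_nT\ge\sqrt{\Delta/n},\qquad\text{where}\quad T=\Delta g_A-\sum_a g_a(2\Delta\hat\pi_a+\gamma g_a).
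\end{equation}

\begin{proposition}[Pointwise comparison]\label{p:point}
Let $\tau=\sum_j\theta_j\tau_j$, $\beta=\tau-\psi$ and $\bar T=E[T\mid X]$. Every candidate satisfies
\[
\tau\,(d^\delta-u)\le\bar T+|\beta|(\Delta|e|+|z|)+\lambda\beta^2+\frac{\Delta^2e^2}{4\lambda}.
\]
\end{proposition}

The squared propensity error is divided by $\lambda$, so balancing the expectations of the last two terms yields a product of errors. The test \eqref{eq:test} controls the other two terms. Passing it forces $\|z\|\le2\Delta\ep$ with high probability, and some admissible $\gamma$ makes $E[\bar T]$ small.

When extrapolation is not trusted, we use instead the \emph{conservative candidates}
\begin{equation}\label{eq:cons}
u=[\,q^\delta+s\,]_0^1,\qquad s=\lambda\kappa\psi,\qquad \kappa=\min(\kappa_0,\kappa_1),\qquad 0<\lambda\le1.
\end{equation}
For these we set $z=0$, and all of them count as admissible.

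\subsection{Doubly Robust Off-policy Evaluation}

For a candidate of either kind, let $w_a=\min(u_a/\hat\pi_a,2B)$, with $w_a=0$ if $\hat\pi_a=0$. We estimate $V_j(u)$ by $P_n\xi_j$, where
\[
\xi_j=\hat\mu_{j0}+u\hat\tau_j+w_A\{\ell_j(X,A,Y)-\hat\mu_{jA}\}.
\]

\begin{proposition}[Bias]\label{p:bias}
Under Assumptions~\ref{a:cons} and \ref{a:unconf},
\[
|E[\xi_j]-V_j(u)|\le\sum_aE\big[(2W_a|e|+|z|)\,|\hat\mu_{ja}-\mu_{ja}|\big].
\]
\end{proposition}

No term in $e^2$ appears because $u$, unlike $d^\delta$, is a known function.

\section{From Doubly Robust Policy Evaluation to Learning}\label{sec:meth}

Choose one of the families \eqref{eq:cand} and \eqref{eq:cons}, and let $\mathcal M$ be the set of finitely supported distributions on its admissible candidates. For $\nu\in\mathcal M$, let $u^\nu$ and $\hat\bV(\nu)$ be the $\nu$-averages of $u$ and of $(P_n\xi_0,\dots,P_n\xi_m)$. Let $\hat\nu_b$ be a feasible point, with objective within $1/n$ of the supremum, of the program
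\begin{equation}\label{eq:prog}
\sup_{\nu\in\mathcal M}\hat V_0(\nu),\quad\text{subject to } G(\hat\bV(\nu))\le b.
\end{equation}
The learned policy is $\hat d_b=u^{\hat\nu_b}$, or an arbitrary policy if the program is infeasible. It uses neither $\pi$, nor $v$, nor the size of any nuisance error. The following tasks, taken from \citet{zcjy}, fit this formulation, and in each of them $c(d)$ is convex in $d$.

\medskip\noindent{\bf Unconstrained search.} Take $m=0$, $G=0$ and $b=\infty$.

\noindent{\bf Demographic parity.} For a discrete sensitive covariate $S$, use the criteria $a$, $I\{S=k\}$ and $aI\{S=k\}$. The norm of the vector $(E[d\mid S=k]-E[d])_k$ is a Lipschitz function of their means when the group probabilities have a known positive lower bound.

\noindent{\bf Limited resources.} The criterion $\ell_1=a$ gives the constraint $E[d]\le b$. Here and in the previous example, the regressions for the constraint are known and add nothing to $\emu$.

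\noindent{\bf Protection against poor outcomes.} The criterion $\ell_1=I\{y<y_0\}$ bounds the probability of an outcome below $y_0$, and hence controls a lower quantile.

\section{Finite-sample Analysis of Policy Evaluation and Learning}\label{sec:theory}

We begin with evaluation and approximation. For $\alpha\in(0,1)$, put $L=v+m+\log(2/\alpha)$. We require, for a sufficiently large universal constant $C_0$, that
\begin{equation}\label{eq:n}
n\ge C_0\Delta\{v+(m+1)^2\log^2(2n/\alpha)\}.
\end{equation}

\begin{theorem}\label{t:dr}
Suppose that Assumptions~\ref{a:cons}--\ref{a:vc} and \eqref{eq:n} hold, and use the candidates \eqref{eq:cand}. For a universal constant $C\ge1$, let
\[
r=C\Big\{\sqrt{\Delta L(1+\Delta\ep)/n}+\Delta\,\ep\,\emu\Big\}.
\]
With probability at least $1-\alpha$: {\rm(i)} $\|\hat\bV(\nu)-\bV(u^\nu)\|_\infty\le r$ for every $\nu\in\mathcal M$; {\rm(ii)} for every $d\in\mathcal D$ there is $\nu\in\mathcal M$ with $\|\bV(u^\nu)-\bV(d)\|_\infty\le r$.
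\end{theorem}

\begin{theorem}\label{t:obs}
With the conservative candidates \eqref{eq:cons}, Theorem~\ref{t:dr} holds with
\[
r=C\big\{\sqrt{\Delta L/n}+\Delta h(h+\eo)\big\}.
\]
\end{theorem}

The guarantee for learning follows from either theorem.

\begin{theorem}\label{t:regret}
On the event of Theorem~\ref{t:dr} or \ref{t:obs}, with the corresponding $r$, the following hold for every $b$ such that $c(d)\le b-2r$ for some $d\in\mathcal D$.
\begin{enumerate}
\item[\rm(i)] Program \eqref{eq:prog} is feasible, and $V(\hat d_b)\ge V^*(b-2r)-4r$.
\item[\rm(ii)] $c(\hat d_b)\le b+r$ and $|\hat V_0(\hat\nu_b)-V(\hat d_b)|\le r$.
\item[\rm(iii)] If $c$ is convex on $\mathcal D$, and $c(d^\circ)\le b-\varsigma$ for some $d^\circ\in\mathcal D$ and $\varsigma\ge3r$, then
\[
V^*(b)-V(\hat d_b)\le(4+2/\varsigma)\,r.
\]
Moreover, $c(\hat d_{b-r})\le b$ and $V^*(b)-V(\hat d_{b-r})\le(4+3/\varsigma)r$.
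\end{enumerate}
\end{theorem}

Without constraints, the regret is at most $4r$. With the constraints in (iii) and fixed $\Delta,v,m,\varsigma$, the positive parts of the regret and of the violation are $O_p(n^{-1/2}+\ep\emu)$. In particular, if either nuisance function is estimated at the parametric rate, the other estimate may be inconsistent. Strict feasibility is the Slater condition that \citet{zcjy} also use in their proof. It can be dropped, along with convexity of $c$, when $r$ is known: by (i) and (ii), $\hat d_{b+2r}$ has regret at most $4r$ and violation at most $3r$ for every feasible level $b$. Throughout, $r$ may be replaced by any upper bound.

\begin{remark}[Staying near the class]\label{r:near}
Restrict $\mathcal M$ to mixtures of candidates \eqref{eq:cand} that share one $\delta$ and have $\lambda\le\Lambda$. Then $|u^\nu-q^\delta|\le2\Lambda$ everywhere. Theorem~\ref{t:dr} and Theorem~\ref{t:regret}(i)--(ii) remain true with $\{d^\delta:\delta\in\mathcal F\}$ in place of $\mathcal D$ and $\Delta^2\ep^2/\Lambda$ added to $r$. When both errors are $o_p(n^{-1/4})$, one can thus let $\Lambda\to0$ slowly and keep the root-$n$ rate.
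\end{remark}

\begin{remark}[Known contraindications]
On a set where $\pi$ is known to be $0$, or known to be $1$, take $\hat\pi=\pi$ and $\hat\mu_{j0}=\hat\mu_{j1}$. There $u=d^\delta$ and $e=z=T=0$. The set contributes nothing to the approximation error or the bias, and can be omitted from the definition of $\emu$.
\end{remark}

We turn to lower bounds, for which no constraint is needed. Let $X$ be uniform on $[0,1)$. Let $\mathcal F$ consist of the functions with values in $\{1,\Delta\}$ that are constant on each of $v$ equal subintervals; its pseudo-dimension is $v$. A \emph{learner} is any possibly randomized map from the sample to a policy. Fix a sufficiently small universal $c_0>0$. We call a rate $\varrho$ \emph{unavoidable} under given error bounds if there are nuisance estimates with the following property. For every learner, some law satisfying Assumptions~\ref{a:cons}--\ref{a:unconf} and the error bounds gives
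\[
\Pr\Big\{\max_{\delta\in\mathcal F}V(d^\delta)-V(\hat d)\ge c_0\varrho\Big\}\ge1/100.
\]
The learner may know the nuisance estimates and the error bounds.

\begin{theorem}\label{t:lower}
Let $\Delta\ge2$, $\zeta=\sqrt{\Delta v/n}\le1$, $\rho_\pi\in(0,1]$ and $\rho_\mu\in[\zeta,1]$.
\begin{enumerate}
\item[\rm(i)] Under $\Delta\ep\le\rho_\pi$ and $\emu\le\rho_\mu$, the rate $\zeta+\rho_\pi\rho_\mu$ is unavoidable.
\item[\rm(ii)] Under $\sqrt\Delta\,h\le\rho_\pi$ and $\sqrt\Delta\,\eo\le\rho_\mu$, the rate $\zeta+\rho_\pi\rho_\mu+\rho_\pi^2$ is unavoidable.
\item[\rm(iii)] Under $\Delta\ep\le\rho_\pi$ and $\eo=0$, the rate $\rho_\pi$ is unavoidable.
\item[\rm(iv)] Let $v=1$, and replace learners by methods that return a distribution on $\mathcal F$ and are credited with the value of the corresponding member of $\mathcal D$. Under $\Delta\ep\le\rho_\pi$ and $\emu=0$, the rate $\rho_\pi^2$ is unavoidable.
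\end{enumerate}
\end{theorem}

In these ranges, under \eqref{eq:n} and at a fixed confidence level, parts (i) and (ii) match the regret bounds from Theorems~\ref{t:dr} and \ref{t:obs} up to universal constants. Part (iii) shows that the two theorems cannot be merged by using the weaker error measure from each. Part (iv) shows that double robustness requires leaving the class.

\section{Discussion}\label{sec:disc}

One can compete with the best constrained incremental policy under a product condition on the nuisance errors, without positivity and without the true propensity score at deployment. The learned policy may outperform the class, and our value estimate refers to the policy returned. It need not estimate $V^*(b)$: the construction for Theorem~\ref{t:lower}(iv) shows that $V^*(b)$ cannot in general be estimated at the product rate.

Our results are statistical. We give no efficient algorithm for \eqref{eq:prog} and report no experiments. The lower bounds treat the nuisance estimates as black boxes, so smoothness assumptions may permit faster rates, and we do not claim that the dependence on $m$ or $\varsigma$ is optimal. Constraints that condition on the observed treatment, such as the equal opportunity metric of \citet{zcjy}, lie outside our formulation, as do multiple treatment levels and time points.

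\newpage
\appendix

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Proposition~\ref{p:point}}

We start with elementary bounds on $d=d^\delta$ and $q=q^\delta$.

\begin{lemma}\label{l:basic}
For $a=0,1$, we have $d_a\le\Delta\pi_a$ and $q_a\le\kappa_a$. Also, $|d-q|\le\Delta|e|$ and $|d-q|\le\max(W_0,W_1)|e|$.
\end{lemma}

\begin{proof}
Let $D=\delta\pi+1-\pi$ and $\hat D=\delta\hat\pi+1-\hat\pi$. Both are at least $\min(1,\delta)$. Hence $\delta/D$ and $1/D$ are at most $\Delta$, and
\[
\delta/\hat D\le\min(\Delta,1/\hat\pi_1),\qquad 1/\hat D\le\min(\Delta,1/\hat\pi_0).
\]
This gives the first two bounds. The others follow from $d-q=\delta e/(D\hat D)=(d_0\,\delta/\hat D+d_1/\hat D)\,e$.
\end{proof}

Exchanging the treatment labels reverses the signs of $\psi,\tau,e,s,z$ and $d-u$, and leaves $\bar T$ unchanged. We may therefore fix a point at which $\psi\ge0$. There $g_0=0$, and we write $g=g_1$. We have $0\le g\le\psi$, $0\le s\le\lambda\psi$, $z=\gamma g\in[0,1-\kappa_1]$, and
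\[
u=\min(1,q+s+z),\qquad \bar T=g(\Delta e-z-\Delta\hat\pi).
\]
If $g>0$, then $\kappa_1=3\Delta\hat\pi<\lambda\psi$. We distinguish four cases.

\emph{Case 1: $\tau<0$.} Here $|\beta|=|\tau|+\psi$. Let $y=\Delta|e|+z+\lambda\psi$. Then $u-d\le y$ and $-\bar T\le\psi y$, so
\[
\tau(d-u)-\bar T\le|\beta|y\le|\beta|(\Delta|e|+z)+\lambda\beta^2.
\]

\emph{Case 2: $\tau\ge0$ and $\lambda\psi\le\kappa_1$.} Here $g=z=\bar T=0$ and $s=\lambda\psi$. Thus $d-u\le(\Delta|e|-\lambda\psi)_+$, and
\[
\tau(d-u)\le(\psi+|\beta|)(\Delta|e|-\lambda\psi)_+\le\frac{\Delta^2e^2}{4\lambda}+|\beta|\Delta|e|.
\]

\emph{Case 3: $\tau\ge0$ and $\lambda\psi>\kappa_1=1$.} Here $u=1$ and $g=0$, so $\tau(d-u)\le0=\bar T$.

\emph{Case 4: $\tau\ge0$, $\lambda\psi>\kappa_1$ and $\kappa_1<1$.} Here $s=\kappa_1=3\Delta\hat\pi$ and $u\ge\kappa_1+z$. Since $d\le\Delta\pi$,
\[
d-u\le\Delta e-z-2\Delta\hat\pi.
\]
If $g=\psi$, put $\tau'=\tau$. Otherwise $z=1-\kappa_1$, so $u=1$, and we put $\tau'=\min(\tau,g)$. In both situations $\tau'\ge0$, $|\tau'-g|\le|\beta|$ and $\tau(d-u)\le\tau'(d-u)$. Therefore
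\[
\tau(d-u)-\bar T\le(\tau'-g)(\Delta e-z)+\Delta\hat\pi(g-2\tau').
\]
The first term is at most $|\beta|(\Delta|e|+z)$. The second is positive only if $\tau'<g/2$. In that event $\tau'=\tau$, and the term is at most $\lambda\psi(\psi-2\tau)\le\lambda\beta^2$. \qed

\section{Proof of Proposition~\ref{p:bias}}

By Assumptions~\ref{a:cons} and \ref{a:unconf}, $E[I\{A=a\}\ell_j(X,A,Y)\mid X]=\pi_a\mu_{ja}$. Hence
\[
E[\xi_j\mid X]-\sum_au_a\mu_{ja}=\sum_a(w_a\pi_a-u_a)(\mu_{ja}-\hat\mu_{ja}).
\]
In both families $-\kappa_0\le s\le\kappa_1$, so Lemma~\ref{l:basic} gives $u_a\le2\kappa_a+|z|$. It follows that
\[
0\le u_a-w_a\hat\pi_a=(u_a-2B\hat\pi_a)_+\le|z|.
\]
Since $w_a\le2W_a$, we obtain $|w_a\pi_a-u_a|\le2W_a|e|+|z|$. Taking expectations proves the claim. \qed

\section{Proof of Theorem~\ref{t:dr}}

Write $W=W_A(X)\in[1,B]$, $\sigma=\sqrt{\Delta L\,E[W]/n}$ and $t_n=\sqrt{\Delta/n}$. Note that $t_n\le\sigma$, and that \eqref{eq:n} implies $\Delta L\le n$. We use three known results about a class $\mathcal G$ of functions of $O$.

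\begin{enumerate}
\item[(F1)] If $\mathcal G$ is bounded by $2$ and has pseudo-dimension at most $k$, where $k\ge1$, then $\sup_QN(t,\mathcal G,L_2(Q))\le(C/t)^{Ck}$ for $0<t\le1$ \citep[Theorem~2.6.7]{vw}.

\item[(F2)] If $\mathcal G$ is bounded by $3$ and $x>0$, then with probability at least $1-\exp(-x)$,
\[
\sup_{f\in\mathcal G}|(P_n-P)(Wf)|\le C\Big\{(1+J(\mathcal G)+\sqrt x)\sqrt{E[W^2]/n}+Bx/n\Big\}.
\]
This is the maximal inequality of \citet[Theorem~2.14.1]{vw} with envelope $3W$, followed by the concentration inequality of \citet{bousquet}. To cover $W\mathcal G$ under $Q$, one covers $\mathcal G$ under the probability measure proportional to $W^2dQ$.

\item[(F3)] If $\mathcal G$ takes values in $[0,1]$ and $0<y\le1$, then
\[
|P_nf-Pf|\le(y+P_nf+Pf)/6\quad\text{for all } f\in\mathcal G,
\]
except with probability at most $C\sup_QN(y/C,\mathcal G,L_1(Q))\exp(-ny/C)$. This is the relative deviation inequality of \citet{haussler}.
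\end{enumerate}

\begin{lemma}\label{l:emp}
Under Assumption~\ref{a:vc} and \eqref{eq:n}, the following hold with probability at least $1-\alpha$.
\begin{enumerate}
\item[\rm(a)] $|(P_n-P)\xi_j|\le C\sigma$ for all $j$ and all candidates of either family, and $|(P_n-P)T|\le C\sigma$ for all candidates \eqref{eq:cand}, whether admissible or not.
\item[\rm(b)] $\|z\|\le2\Delta\ep$ for every admissible candidate.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Covering numbers.} Passing from $f(x)$ to $\phi(o,f(x))$, where each $\phi(o,\cdot)$ is monotone, does not increase the pseudo-dimension of a class. Indeed, among the finitely many functions that witness a shattering, a threshold on $\phi(o_i,f(x_i))$ is equivalent to a threshold on $f(x_i)$, possibly with the two sides exchanged.

Put $\tilde z=[\gamma\psi]_{\kappa_0-1}^{1-\kappa_1}$ and $b_a=\min\{1,(1-\kappa_a)/\gamma\}$, the latter defined at $\gamma=0$ by its limit. Ratios with denominator $\kappa_A=0$ are set to zero. As the candidate varies, each of
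\begin{equation}\label{eq:blocks}
\psi,\quad s,\quad [s/\kappa_A]_{-2}^2,\quad \tilde z,\quad [\tilde z/\kappa_A]_{-2}^2,\quad \chi_0,\quad\chi_1,\quad b_0,\quad b_1
\end{equation}
is a fixed monotone transform of $\psi$, $\lambda\psi$, $\gamma\psi$ or the constant $\gamma$. These arguments range over vector spaces of dimension at most $m+1$. By (F1), each class in \eqref{eq:blocks} has covering numbers at most $(C/t)^{C(m+1)}$.

The functions $q^\delta$ and $q^\delta_A/\kappa_A$ lie in $[0,1]$ and are monotone in $\delta(x)$. They are also $1$-Lipschitz in $\log\delta(x)$, because $|\partial q_a/\partial\log\delta|=q_0q_1\le\kappa_a$. Under either alternative of Assumption~\ref{a:vc}, these two classes have $J\le C\sqrt v$.

For candidates \eqref{eq:cand}, we have $z=(\chi_0+\chi_1)\tilde z$ and $g_a=\chi_a\min(|\psi|,b_a)$. If $\kappa_A=0$, then $w_A=0$. Otherwise
\[
\frac{w_A}{W}=\min\Big(\frac{u_A}{\kappa_A},2\Big)
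=\Big[\frac{q_A^\delta}{\kappa_A}+(2A-1)\big\{[s/\kappa_A]_{-2}^2+(\chi_0+\chi_1)[\tilde z/\kappa_A]_{-2}^2\big\}\Big]_0^{\min(2,1/\kappa_A)}.
\]
The inner truncations have no effect, since $s$ and $z$ have the same sign and $q_A^\delta/\kappa_A\in[0,1]$. For conservative candidates, the same formula holds without the term in $\tilde z$.

Next, write $T=\Delta g_A-U$, where $U=\sum_ag_a(2\Delta\hat\pi_a+\gamma g_a)$. If $g_a>0$, then $\kappa_a<1$, $W_a=B$ and $|z|\le1-\kappa_a$. Hence
\[
U=\sum_ag_a(2\kappa_a/3+|z|)\in[0,1],\qquad T/W=g_A/3-U/W.
\]
Consequently $\xi_j/W$ and $T/W$ are bounded by $3$. At each $o$, they are Lipschitz functions, with a universal constant, of $q^\delta$, $q_A^\delta/\kappa_A$ and the quantities \eqref{eq:blocks}. Taking products of covers shows that these classes have $J\le C\sqrt{v+m}$. The functions $g_A$ and $U$ do not involve $\delta$, so their classes have covering numbers at most $(C/t)^{C(m+1)}$.

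\emph{Part (a).} Apply (F2) to the $2m+3$ classes concerned, with $x=\log\{(4m+6)/\alpha\}\le CL$. Since $E[W^2]\le3\Delta E[W]$ and $\Delta L/n\le\sigma$, part (a) holds with probability at least $1-\alpha/2$.

\emph{Part (b).} Apply (F3) to the functions $g_A$ and $U/\Delta$, with $y=t_n/\Delta\in[1/n,1]$. The failure probability is at most $(Cn)^{C(m+1)}\exp(-\sqrt{n/\Delta}/C)$, which is at most $\alpha/2$ by \eqref{eq:n}. Outside this event, every candidate \eqref{eq:cand} satisfies
\[
P_n(\Delta g_A)\le\tfrac75P(\Delta g_A)+\tfrac15t_n,\qquad P_nU\ge\tfrac57PU-\tfrac17t_n.
\]
Thus $P_nT\ge t_n$ implies $PU\le(7/5)^2P(\Delta g_A)\le2P(\Delta g_A)$, that is,
\[
\gamma\sum_aE[g_a^2]\le2\Delta\sum_aE[g_a(\pi_a-\hat\pi_a)].
\]
Multiplying by $\gamma$ gives $\|z\|^2\le2\Delta E[|z||e|]\le2\Delta\ep\|z\|$. All other admissible candidates have $z=0$.
\end{proof}

We now work on the event of Lemma~\ref{l:emp}. We have
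\begin{equation}\label{eq:EW}
E[W]=\sum_aE[W_a\pi_a]\le\sum_aE[\kappa_a+W_a|e|]\le2+6\Delta\ep,
\end{equation}
so $\sigma\le C\sqrt{\Delta L(1+\Delta\ep)/n}$.

\emph{Proof of (i).} By Proposition~\ref{p:bias}, Lemma~\ref{l:emp}(b) and the Cauchy--Schwarz inequality, every admissible candidate has bias at most $16\Delta\ep\emu$. Lemma~\ref{l:emp}(a) then gives $|P_n\xi_j-V_j(u)|\le C\sigma+16\Delta\ep\emu$. Averaging over $\nu$ proves (i).

\emph{Proof of (ii).} Fix $\delta$, $\theta$ and $\lambda$. We claim that some admissible $\gamma\in[0,\lambda]$ satisfies
\begin{equation}\label{eq:stop}
PT\le C\sigma+\Delta^2\ep^2/(4\lambda).
\end{equation}
If $P_nT\le t_n$ at $\gamma=0$, take $\gamma=0$ and use Lemma~\ref{l:emp}(a). If $P_nT\ge t_n$ at $\gamma=\lambda$, take $\gamma=\lambda$; with $g=g_0+g_1$, we then have
\[
\bar T\le g(\Delta|e|-\lambda g)\le\Delta^2e^2/(4\lambda).
\]
In the remaining case, continuity of $\gamma\mapsto P_nT$ gives a value with $P_nT=t_n$. This value is admissible, and Lemma~\ref{l:emp}(a) again yields \eqref{eq:stop}.

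Integrate Proposition~\ref{p:point} for this candidate. Since $\|\beta\|\le2\emu$ and $\|z\|\le2\Delta\ep$,
\begin{equation}\label{eq:dir}
\theta^\top\{\bV(d^\delta)-\bV(u)\}\le C\sigma+6\Delta\ep\emu+4\lambda\emu^2+\frac{\Delta^2\ep^2}{2\lambda}.
\end{equation}
The infimum of the right side over $\lambda>0$ is at most $C\sigma+9\Delta\ep\emu$.

Let $K_\delta\subset\mathbb R^{m+1}$ be the convex hull of the vectors $\bV(u)$ over admissible candidates with multiplier $\delta$. By the separating hyperplane theorem,
\begin{equation}\label{eq:sep}
\inf_{k\in K_\delta}\|\bV(d^\delta)-k\|_\infty=\sup_{\|\theta\|_1\le1}\ \inf_{k\in K_\delta}\theta^\top\{\bV(d^\delta)-k\}.
\end{equation}
By \eqref{eq:dir}, this distance is strictly less than $r$ when the constant in $r$ is large enough. As $\bV$ is affine, each point of $K_\delta$ equals $\bV(u^\nu)$ for some $\nu\in\mathcal M$. This proves (ii) for $d=d^\delta$, and taking mixtures proves it for all $d\in\mathcal D$. \qed

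\medskip
For Remark~\ref{r:near}, note that the mixture obtained for $d^\delta$ uses only the multiplier $\delta$, and that $|s|+|z|\le2\lambda$. The infimum in \eqref{eq:dir} over $\lambda\in(0,\Lambda]$ is at most $C\sigma+11\Delta\ep\emu+\Delta^2\ep^2/\Lambda$. To see this, take $\lambda=\min(\Lambda,\Delta\ep/\emu)$, or let $\lambda\downarrow0$ if $\ep=0$.

\section{Proof of Theorem~\ref{t:obs}}

We again work on the event of Lemma~\ref{l:emp}. Factoring $\pi_a-\hat\pi_a$ as a difference of squares gives $|e|\le2\sqrt{\hat\pi_a}\,H+H^2$. Since $W_a^2\hat\pi_a\le B\kappa_a$,
\begin{equation}\label{eq:hell}
W_a|e|\le2\sqrt{B\kappa_a}\,H+BH^2.
\end{equation}
Also $\kappa_a\le B\hat\pi_a\le2B\pi_a+2BH^2$, so for every $j$,
\begin{equation}\label{eq:wmu}
\sum_aE[\kappa_a(\hat\mu_{ja}-\mu_{ja})^2]\le2B\eo^2+4Bh^2\le4B(h+\eo)^2.
\end{equation}

\emph{Proof of (i).} Here $z=0$. By Proposition~\ref{p:bias}, \eqref{eq:hell} and \eqref{eq:wmu}, the bias is at most $20Bh(h+\eo)$. Using \eqref{eq:hell} in \eqref{eq:EW} gives $E[W]\le2(1+\sqrt B\,h)^2$. Because $\Delta L\le n$, this implies $\sigma\le C(\sqrt{\Delta L/n}+\Delta h^2)$. Lemma~\ref{l:emp}(a) now gives (i).

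\emph{Proof of (ii).} The treatment with the smaller $\hat\pi_a$ maximizes $W_a$ and minimizes $\kappa_a$. By Lemma~\ref{l:basic} and \eqref{eq:hell},
\[
|d^\delta-q^\delta|\le2\sqrt{B\kappa}\,H+BH^2.
\]
Define $\tau$ and $\beta$ as in Proposition~\ref{p:point}. Where $\tau\ge0$, we have $u\ge\min(1,q^\delta+\lambda\kappa\psi)$ and $\psi\ge\tau-|\beta|$. Together with the symmetric bounds where $\tau<0$, this gives
\[
\tau(d^\delta-u)\le|\tau|\big(|d^\delta-q^\delta|+\lambda\kappa|\beta|-\lambda\kappa|\tau|\big)_+.
\]
Put $y=\sqrt\kappa\,|\tau|$. Since $|\tau|\le1$, the right side is at most
\[
BH^2+y\big(2\sqrt B\,H+\lambda\sqrt\kappa\,|\beta|-\lambda y\big)_+\le BH^2+\frac{2BH^2}{\lambda}+\frac{\lambda\kappa\beta^2}{2}.
\]
By \eqref{eq:wmu}, $E[\kappa\beta^2]\le8B(h+\eo)^2$. Choose $\lambda=h/(h+\eo)$, or let $\lambda\downarrow0$ if $h=0$. For every $\delta$ and $\theta$, we find
\[
\inf_{0<\lambda\le1}\theta^\top\{\bV(d^\delta)-\bV(u)\}\le7Bh(h+\eo).
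\]
The separation argument \eqref{eq:sep} finishes the proof. \qed

\section{Proof of Theorem~\ref{t:regret}}

Let $d\in\mathcal D$ satisfy $c(d)\le b-2r$. By the two parts of Theorem~\ref{t:dr} or \ref{t:obs}, some $\nu\in\mathcal M$ has $\|\hat\bV(\nu)-\bV(d)\|_\infty\le2r$. Since $G$ is $1$-Lipschitz, $\nu$ is feasible in \eqref{eq:prog}. Using $1/n\le r$, we get
\[
V(\hat d_b)\ge\hat V_0(\hat\nu_b)-r\ge\hat V_0(\nu)-2r\ge V(d)-4r.
\]
Taking the supremum over $d$ proves (i). Part (ii) follows from $\|\hat\bV(\hat\nu_b)-\bV(\hat d_b)\|_\infty\le r$.

For (iii), let $d\in\mathcal D$ satisfy $c(d)\le b$, and let $t\in[0,\varsigma]$. The policy $d'=(1-t/\varsigma)d+(t/\varsigma)d^\circ$ belongs to $\mathcal D$. It satisfies $c(d')\le b-t$ and $V(d')\ge V(d)-t/\varsigma$. Hence $V^*(b-t)\ge V^*(b)-t/\varsigma$. Now apply (i) and (ii) at level $b$ with $t=2r$, and at level $b-r$ with $t=3r$. \qed

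\section{Proof of Theorem~\ref{t:lower}}

We drop the index $j=0$. In all constructions $Y(0)=\mu_0=\hat\mu_0=1/2$. Given $X$, the variables $Y(1)$ and $A$ are independent Bernoulli with means $\mu_1$ and $\pi$. It suffices to treat each term of a rate separately, since we may use the construction for the largest term. It also suffices to prove each probability bound on average over a prior on the laws.

\medskip\noindent\emph{The sampling term.} Let $\pi=\hat\pi=p=1/(2\Delta)$, $\hat\mu_1=1/2$ and $t=\zeta/60$. On the $k$th of the $v$ subintervals, let $\mu_1=1/2+t\omega_k$, where the $\omega_k$ are independent uniform signs. The error bounds of both (i) and (ii) hold.

The best multiplier is $\Delta$ where $\omega_k=1$ and $1$ elsewhere. The corresponding treatment probabilities are $1/(3-2p)\ge1/3$ and $p\le1/4$. The optimal value therefore has mean at least $1/2+t/24$.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most
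\[
\frac{np}{v}\cdot\frac{4t^2}{1/4-t^2}\le\frac1{288}.
\]
By Pinsker's inequality, the total variation distance is at most $1/24$. If $\bar d_k\in[0,1]$ is the average of $\hat d$ on the $k$th subinterval, then $E[\omega_k\bar d_k]\le1/48$. Thus $E[V(\hat d)]\le1/2+t/48$, and the mean regret is at least $t/48$. The regret never exceeds $t$, so it is at least $t/96$ with probability at least $1/96$.

\medskip\noindent\emph{The nuisance terms.} Divide an interval $\mathcal I\subseteq[0,1)$ into $N$ equal cells, and draw independent uniform signs $\omega_1,\dots,\omega_N$. Let $\Sigma(x)$ equal $\omega_k$ on the left half of cell $k$, $-\omega_k$ on its right half, and $0$ outside $\mathcal I$. For positive $p\le1/(2\Delta)$, $\rho\le1$ and $t\le1/2$, set
\[
\hat\pi=p,\qquad \pi=p(1+\rho\Sigma),\qquad \mu_1=1/2+t\Sigma.
\]
Then $\ep\le p\rho$. Since $H^2\le e^2/p+e^2/(1-p)$, we also have $h^2\le2p\rho^2|\mathcal I|$. With $D_\pm=1+(\Delta-1)p(1\pm\rho)\le2$, the constant multiplier $\Delta$ satisfies
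\[
V(d^\Delta)-\frac12=\frac{|\mathcal I|\,t\Delta p\rho}{D_+D_-}\ge\frac{|\mathcal I|\,t\Delta p\rho}{4}.
\]
For any learner, $V(\hat d)-1/2=\sum_k\omega_ky_k$, where $|y_k|\le1/N$ and $y_k$ is determined by $\hat d$. At most $n$ cells contain an observation. Given the sample and the learner's randomization, the signs of the other cells remain independent and uniform. Hence
\[
E|V(\hat d)-1/2|\le n/N+N^{-1/2}.
\]
For large $N$, the regret is therefore at least $|\mathcal I|\,t\Delta p\rho/8$ with probability at least $1/2$. We apply this three times.

First take $\mathcal I=[0,1)$, $p=1/(2\Delta)$, $\rho=\rho_\pi$, $t=\rho_\mu/2$ and $\hat\mu_1=1/2$. Then $\emu=t$ and $\eo^2=pt^2$, so the error bounds of both (i) and (ii) hold. The regret bound is $\rho_\pi\rho_\mu/32$, which completes (i).

Next take $\rho=1$ and $t=1/2$, with $\hat\mu_1=1$ on $\mathcal I$ and $\hat\mu_1=1/2$ elsewhere. Then $\hat\mu_1=\mu_1$ wherever $\pi>0$, so $\eo=0$. The choice $p=1/(2\Delta)$, $|\mathcal I|=\rho_\pi^2$ gives $\Delta h^2\le\rho_\pi^2$ and regret at least $\rho_\pi^2/32$, which completes (ii). The choice $p=\rho_\pi/(2\Delta)$, $\mathcal I=[0,1)$ gives $\Delta\ep\le\rho_\pi$ and regret at least $\rho_\pi/32$, which proves (iii).

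\medskip\noindent\emph{Selection within the class.} Now $\mathcal F$ consists of the constants $1$ and $\Delta$. Let $\mu_1=\hat\mu_1$ equal $1$ on $\mathcal I_+=[0,1/2)$ and $0$ on $\mathcal I_-=[1/2,1)$. Take $\hat\pi=p=1/(2\Delta)$ and $\rho=\rho_\pi$. Under hypothesis $\pm$, let $\pi=p(1+\rho\Sigma)$, with $\Sigma$ constructed as above on $\mathcal I_\pm$. Then $\emu=0$ and $\Delta\ep\le\rho_\pi$.

Write $f(y)=\Delta y/\{1+(\Delta-1)y\}$ and $D_*=1+(\Delta-1)p\le3/2$. For every choice of signs, $V(d^1)=1/2$ and $V(d^\Delta)=1/2\mp\Gamma/4$, where
\[
\Gamma=f(p)-\frac{f(p+p\rho)+f(p-p\rho)}{2}=\frac{\Delta(\Delta-1)p^2\rho^2}{D_*D_+D_-}\ge\frac{\rho^2}{27}.
\]
The inequality uses $\Delta(\Delta-1)p^2\ge1/8$ and $D_+D_-\le D_*^2$.

A method that puts mass $\hat y$ on the multiplier $\Delta$ has regret $\hat y\Gamma/4$ under hypothesis $+$ and $(1-\hat y)\Gamma/4$ under hypothesis $-$. After averaging over the signs, the two laws of the sample agree on the event that no cell contains two observations. Their total variation distance is thus at most $n^2/N$. Under one of the hypotheses, the regret is at least $\Gamma/8$ with probability at least $(1-n^2/N)/2$. Taking $N$ large proves (iv). \qed

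\end{document}
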